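# A QUADRATIC LOSS IN THE SOBOLEV REGULARITY OF CONVEX ENVELOPES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The convex envelope of a superlinear function $E\in C^k(\mathbf R^n)$, $k\ge2$, is locally $C^{1,1}$. For all integers $n,k\ge 2$, we construct such an $E$ whose envelope lies in no space $W^{2+\sigma/p,p}_{\rm loc}$ with $1\le p<\infty$ and $\sigma>e^{-(n-1)^2/k}$. We also show that the envelope always lies in these spaces when $0<\sigma<1-2n^2/k$. Hence the number of derivatives of $E$ needed to guarantee a fixed gain $\sigma\in(0,1)$ is of exact order $n^2$.

## 1. INTRODUCTION

Let $E:\mathbf R^n\to\mathbf R$ be *superlinear*, meaning that $E(x)/|x|\to\infty$ as $|x|\to\infty$, and let $\operatorname{conv}E$ be its largest convex minorant. Griewank and Rabier [7] proved that $\operatorname{conv}E$ is locally $C^{1,\alpha}$, $0<\alpha\le1$, whenever $E$ is. Their hypotheses were later relaxed by Benoist and Hiriart-Urruty [2] for $C^1$ regularity, and by Kirchheim and Kristensen [8]. Oberman and Silvestre [11] and De Philippis and Figalli [5] treated bounded domains. In the Hölder scale nothing more can be expected, since the envelope of the double well $(x_1^2-1)^2+x_2^2+\dots+x_n^2$ has a jump in its Hessian.

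A jump is, however, compatible with $W^{s,p}$ regularity for every $s<2+1/p$. This is the threshold found by Brezis [3] for the obstacle problem, and the introduction of [7] draws a parallel between that problem and convexification. For the classical obstacle problem, three derivatives of the obstacle give the whole range in every dimension, because the Laplacian of the solution is then locally bounded and of locally bounded variation (Brezis and Kinderlehrer [4]). One may therefore ask how much of this range can be added to the theorem of [7].

We shall see that the answer depends heavily on the dimension. For integers $n,k\ge2$ and $1\le p<\infty$, let $\sigma_p(n,k)$ be the supremum of those $\sigma\in[0,1]$ such that
$$\operatorname{conv}E\in W^{2+\sigma/p,\,p}_{\rm loc}(\mathbf R^n)\quad\text{for every superlinear }E\in C^k(\mathbf R^n).$$
The value $0$ corresponds to the result of [7], and the value $1$ to the Brezis threshold. Our main result is an example showing that
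$$\sigma_p(n,k)\le\bar\sigma(n,k):=\prod_{d=1}^{n-1}\frac{k-d}{k+d-1}\le e^{-(n-1)^2/k}.\tag{1.1}$$
Thus no fixed number of derivatives, and not even $o(n^2)$ of them, yields a gain independent of $n$. To show that the order $n^2$ is correct, we also prove
$$\sigma_p(n,k)\ge1-2n^2/k.\tag{1.2}$$
Together, these inequalities determine the loss up to absolute constants for all $n,k\ge2$:
$$\tfrac15\min(1,n^2/k)\le1-\sigma_p(n,k)\le2\min(1,n^2/k).$$
The construction also gives, for each $n\ge2$, a superlinear $C^\infty$ function whose envelope has a Laplacian that is not of locally bounded variation.

The reason for the square is that a supporting plane may touch the graph at about $n$ places, and each contact point may be chosen from a set whose dimension is of order $n$. In our example these choices are independent. Every combination of them occurs and produces a thin simplex on which the envelope is affine.

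The closest earlier examples that we know are those of Kiselman [9], on the loss of classical differentiability in shadows of smooth convex bodies. Our construction borrows two ideas from elsewhere. One is Whitney's method [15] for producing many critical values. The other is the nesting of fast motions inside slow ones in the deformed products of Klee and Minty [10] and Amenta and Ziegler [1]; see also [12]. The difficulty is to realize such a nesting with a bounded $C^k$ norm and with simplices of large total volume. The proof of (1.2) uses Yomdin's method of semialgebraic approximation [16] and the Davenport–Schinzel bound [13].

Two elementary lemmas are proved in §2. The examples occupy §3, and (1.2) is established in §4.

## 2. PRELIMINARIES

We shall use the following facts from [7, Theorems 2.1, 3.1 and 4.2]. If $E\in C^2(\mathbf R^n)$ is superlinear, then $u=\operatorname{conv}E$ is locally $C^{1,1}$. Moreover, if $\ell_x$ is the affine function tangent to $u$ at $x$, then
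$$x\in\operatorname{conv}Z_x,\qquad\text{where } Z_x=\{z;\ E(z)=\ell_x(z)\}.\tag{2.1}$$

Write $\Delta_yv(x)=v(x+y)-v(x)$. If $v\in W^{s,p}_{\rm loc}$ with $0<s\le1$, then for every compact set $\kappa$,
$$\int_\kappa|\Delta_yv|^p\le C_\kappa|y|^{sp},\qquad|y|\le1.\tag{2.2}$$
Conversely, for $v\in L^p_{\rm loc}$, (2.2) implies $v\in W^{s',p}_{\rm loc}$ for $0<s'<s$. We denote by $\|\cdot\|_k$ the supremum of all derivatives of order at most $k$.

The first lemma is a finite version of Whitney's construction. Set
$$T_N=\{1+i/N;\ i=0,\dots,N-1\}.$$

**Lemma 2.1.** *Let $d,k\ge1$ be integers and let $\beta>\max(k/d-1,0)$. There are an integer $K\ge2$ and a constant $C$ such that, for each $N=K^{dm}$, $m\ge1$, there exist $C^\infty$ functions $a:\mathbf R^d\to[0,1]$ and $b:\mathbf R^d\to[1,2]$ with the following properties.*

(i) $\|b\|_k+\|b^2\|_k+N^{-1}\|a\|_k\le CN^\beta$.

(ii) *If $a(\zeta)<1$, then $\zeta\in[1,2]^d$ and $b(\zeta)\in T_N$.*

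(iii) *Each element of $T_N$ is the value of $b$ at some zero of $a$.*

*Proof.* Choose $K$ with $(2K)^k\le K^{d(1+\beta)}$. Given a cube, divide it into $K^d$ equal cells and shrink each cell about its center by the factor $1/2$. Call the resulting cubes its children, and number them from $0$ to $K^d-1$. Starting from $[1,2]^d$, we obtain generations $\mathcal G_i$ of cubes of side $(2K)^{-i}$.

For $Q\in\mathcal G_i$, $i\ge1$, let $\nu(Q)$ be its number. Let $\phi_Q$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, equal to $1$ on $Q$ and supported in the interior of the cell of $Q$. Put
$$b=1+\sum_{i=1}^mK^{-di}\sum_{Q\in\mathcal G_i}\nu(Q)\phi_Q,\qquad a=1-\sum_{Q\in\mathcal G_{m+1}}\phi_Q.$$
The function $b$ is constant on each cube of $\mathcal G_m$, and these constants run through $T_N$. The function $a$ has a zero in each such cube and equals $1$ outside their union. This proves (ii) and (iii).

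Supports within a generation are disjoint, so
$$\|b\|_k\le1+C\sum_{i\le m}K^{-di}(2K)^{ki}\le CN^\beta,\qquad\|a\|_k\le C(2K)^{km}\le CN^{1+\beta}.$$
The standard inequality $\|b^2\|_k\le C\|b\|_0\|b\|_k$ completes the proof. $\square$

The second lemma converts many flat pieces into oscillation of the second derivative.

**Lemma 2.2.** *For each $c\in(0,1)$ there is $c'>0$ with the following property. Let $f$ be convex and locally $C^{1,1}$ on $\mathbf R$, and let $0<h\le c'R$. Suppose that $[R,2R]$ contains $m\ge cR/h$ intervals of length $2h$ on each of which $f'$ is constant, and that any two of these constants differ by at least $h$. Then*
$$\int_R^{3R}|\Delta_hf''|\ge c'R.$$

*Proof.* Let $J=\lceil4/c\rceil$ and $c'=c/(2J^2)$. Then $(J+1)h\le R$ and $m\ge4$. The left endpoints $t_1<\dots<t_m$ of the intervals are at least $2h$ apart. At most $R/(Jh)\le m/4$ of the gaps $t_{i+1}-t_i$ exceed $Jh$, so at least $m/2$ of them do not.

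Take such an index $i$, let $t\in[t_i,t_i+h]$, and set $w=\Delta_hf'$. Then $w(t)=0$, whereas
$$\sum_{l=0}^{J-1}w(t+lh)=f'(t+Jh)-f'(t)\ge h.$$
One term of this sum is at least $h/J$, and hence $\sum_{l=0}^{J-1}|\Delta_hw(t+lh)|\ge h/J$. Integration in $t$ gives
$$\int_{t_i}^{t_i+Jh}|\Delta_hw|\ge h^2/J.$$
No point lies in more than $J$ of these intervals of integration. Since $\Delta_hw(t)=\int_t^{t+h}\Delta_hf''$, we obtain
$$h\int_R^{3R}|\Delta_hf''|\ge\int_R^{2R+Jh}|\Delta_hw|\ge\frac{mh^2}{2J^2}\ge c'Rh.\qquad\square$$

## 3. ENVELOPES WITH RAPIDLY OSCILLATING HESSIAN

Let $n\ge2$ and $L=4n$, and write $x=(x_1,x')$ with $x'=(x_2,\dots,x_n)$. In the space of the variable $x'$, consider the disjoint boxes
$$B_n=[\tfrac12,3]^{n-1},\qquad B_j=B_n+Le_{j+1}\quad(1\le j<n).$$
They all lie in $B=[0,L+3]^{n-1}$. The *core* of $B_j$ is the corresponding translate of $[1,2]^{n-1}$. Fix smooth functions $\chi_j(x')$ with values in $[0,1]$, supported in $B_j$ and equal to $1$ on its core. Fix also a smooth convex superlinear function $\Theta(x')\ge0$ vanishing on $B$, and set
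$$E_0(x)=\tfrac12x_1^2+\Theta(x').$$

Our examples will be sums of $E_0$ and small perturbations supported in disjoint slabs. We first construct one perturbation. Until the end of Lemma 3.4, we fix an integer $k\ge2$, a number $\sigma>\bar\sigma(n,k)$, and numbers $\rho,\varepsilon\in(0,1)$.

For $1\le j<n$, choose $\beta_j>\max(k/(n-j)-1,0)$ and $0<\mu_j<1/\beta_j$ so that
$$\gamma:=(1+\mu_1)\prod_{j=2}^{n-1}(1+2\mu_j)>1/\sigma.\tag{3.1}$$
If $k<n$, this is possible because $\mu_1$ can be arbitrarily large. If $k\ge n$, it is possible because $\mu_j$ can be arbitrarily close to $d/(k-d)$, where $d=n-j$, and
$$\bar\sigma(n,k)=\frac{k-n+1}{k}\prod_{d=1}^{n-2}\frac{k-d}{k+d}.\tag{3.2}$$

Two parameters remain: $\theta\in(0,1)$, which will be fixed in Lemma 3.1, and $R>0$, which will tend to $0$. Put $\vartheta=\theta/(1+\theta)$, and define recursively
$$A_1=R^2,\qquad A_{j+1}=\frac{\vartheta A_j}{24LN_j^2}\quad(1\le j<n).\tag{3.3}$$
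Here $N_j$ is the largest value of $N$ allowed by Lemma 2.1, with $d=n-j$ and $\beta=\beta_j$, that does not exceed $R^{-\mu_1}$ if $j=1$, or $A_j^{-\mu_j}$ if $j\ge2$. Let $a_j,b_j$ be the functions given by that lemma, and set
$$M=N_1\cdots N_{n-1},\qquad\delta=R/M.$$
For fixed $\theta$ and $R\to0$, we have $A_2\asymp R^{2(1+\mu_1)}$, $A_{j+1}\asymp A_j^{1+2\mu_j}$ for $j\ge2$, and $A_n\asymp\delta^2$. Therefore
$$\delta\asymp R^\gamma.\tag{3.4}$$

It is convenient to use the coordinates $X=(x_1/R,x_2,\dots,x_n)$. When working over $B_j$, $j<n$, we also write
$$\zeta=(\zeta_{j+1},\dots,\zeta_n)=(X_{j+1}-L,X_{j+2},\dots,X_n).$$
Define
$$F_j=\frac12\sum_{l\le j}A_lX_l^2+\frac\theta2A_j\big(X_j-b_j(\zeta)\big)^2+\frac{A_j}{N_j^2}a_j(\zeta)\qquad(1\le j<n),$$
$$F_n=\frac12\sum_{l<n}A_lX_l^2+A_n\big(X_n-\tfrac12\big).$$
Let $\psi:\mathbf R\to[0,1]$ be smooth, supported in $(-\rho,\rho)$, and equal to $1$ on $[-\rho/2,\rho/2]$. The perturbation is
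$$P(x)=\psi(x_1)\Big[\sum_{j=1}^n\chi_j\,(F_j-E_0)+\Big(1-\sum_{j=1}^n\chi_j\Big)R^2\Big].\tag{3.5}$$
Derivatives and volumes will always refer to the original variable $x$.

**Lemma 3.1.** *The function $P$ is smooth and nonnegative. One can fix $\theta$ so that $\|P\|_k\le\varepsilon$ for all sufficiently small $R$.*

*Proof.* On $\mathbf R\times B_j$, the function $E_0=\frac12A_1X_1^2$ is the first term of $F_j$, and the other terms are nonnegative. Thus $P\ge0$.

Over $B_1$ we have
$$F_1-E_0=\tfrac\theta2(x_1-Rb_1)^2+R^2N_1^{-2}a_1,$$
while over $B_j$, $j\ge2$, the difference $F_j-E_0$ does not involve $x_1$. Expanding the squares and using Lemma 2.1(i), we find
$$\|P\|_k\le C\Big(\theta+RN_1^{\beta_1}+\sum_{j=2}^{n-1}A_jN_j^{\beta_j}\Big),$$
with $C$ independent of $\theta$ and $R$. Choose $\theta$ with $C\theta\le\varepsilon/2$. The remaining terms tend to $0$ with $R$, because $\mu_j\beta_j<1$. $\square$

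From now on $\theta$ is fixed and $R$ is small. The letter $c$ denotes positive constants that depend only on the data already fixed, and in particular not on $R$.

We shall attach a supporting plane to each of the $M$ multi-indices
$$\tau=(\tau_1,\dots,\tau_{n-1})\in T_{N_1}\times\dots\times T_{N_{n-1}}.$$
It will be the graph of
$$\ell^\pi=\sum_{l=1}^nA_l\big(\pi_lX_l-\tfrac12\pi_l^2\big)$$
for a suitable $\pi\in[1,2]^n$. Over $B_j$, $j<n$, the terms with $l>j$ add up to
$$\Lambda_j(\pi,\zeta)=LA_{j+1}\pi_{j+1}+\sum_{l>j}A_l\big(\pi_l\zeta_l-\tfrac12\pi_l^2\big).$$
For $\zeta\in[\frac12,3]^{n-j}$, each parenthesis lies in $[-1,4]$. Since the $A_l$ decrease and $L=4n$,
$$A_{j+1}\le\Lambda_j\le3LA_{j+1}=\frac{\vartheta A_j}{8N_j^2}.\tag{3.6}$$
On the same set,
$$\frac{\partial\Lambda_j}{\partial\pi_{j+1}}\ge(L-2)A_{j+1},\qquad\Big|\frac{\partial\Lambda_j}{\partial\pi_l}\Big|\le2A_l\quad(l>j+1).\tag{3.7}$$

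Note that $\Lambda_j$ involves only $\pi_{j+1},\dots,\pi_n$. This allows us to define $\pi=\pi(\tau)$ backwards. Set $\pi_n=1$ and, for $j=n-1,\dots,1$,
$$\Gamma_j=\max\Big\{\Lambda_j(\pi,\zeta)-\frac{A_j}{N_j^2}a_j(\zeta);\ \zeta\in[1,2]^{n-j},\ b_j(\zeta)=\tau_j\Big\},\tag{3.8}$$
$$\pi_j=\tau_j+\Big(\frac{2\Gamma_j}{\vartheta A_j}\Big)^{1/2}.\tag{3.9}$$
By Lemma 2.1(ii) and (iii), $\Gamma_j$ obeys the bounds (3.6). Hence
$$\frac1{\sqrt{12L}\,N_j}\le\pi_j-\tau_j\le\frac1{2N_j}.\tag{3.10}$$
In particular $\pi_j\in[1,2]$, so the recursion can continue.

With $\zeta$ a maximizer in (3.8), define in the coordinates $X$
$$v_j=\big(\pi_1,\dots,\pi_{j-1},\ \pi_j-\vartheta(\pi_j-\tau_j),\ \zeta_{j+1}+L,\ \zeta_{j+2},\dots,\zeta_n\big)\qquad(1\le j<n).$$
Set also $v_0=\pi$ and $v_n=\pi+e_n$. All these points satisfy $R\le x_1\le2R$. The point $v_j$, $1\le j\le n$, lies over the core of $B_j$, and $v_0$ lies over the core of $B_n$.

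**Lemma 3.2.** *For small $R$ and every $\tau$, one has $E_0+P\ge\ell^{\pi(\tau)}$ on $\mathbf R^n$, with equality at $v_0,\dots,v_n$.*

*Proof.* Write $\ell=\ell^{\pi(\tau)}$. By (3.5), the value of $E_0+P$ at any point is a convex combination of the values of $E_0+R^2$, $E_0$ and the $F_j$. Here $E_0$ occurs only if $|x_1|\ge\rho/2$, and $F_j$ only if $x'\in B_j$. We compare each of these functions with $\ell$.

Since $|x'|-\Theta(x')$ is bounded above and $A_2=o(R^2)$,
$$E_0-\ell\ge\tfrac12(x_1-R\pi_1)^2+\Theta(x')-2nA_2|x'|\ge\tfrac12(x_1-R\pi_1)^2-R^2.$$
Thus $E_0+R^2\ge\ell$ everywhere, and $E_0\ge\ell$ for $|x_1|\ge\rho/2$ once $8R\le\rho$.

Next,
$$F_n-\ell=\frac12\sum_{l<n}A_l(X_l-\pi_l)^2,$$
which is nonnegative and vanishes at $v_0$ and $v_n$.

Finally, let $j<n$ and $x'\in B_j$. Completing the square in $X_j$ gives
$$F_j-\ell=\frac12\sum_{l<j}A_l(X_l-\pi_l)^2+\frac{1+\theta}2A_j\big(X_j-\pi_j+\vartheta(\pi_j-b_j(\zeta))\big)^2+H(\zeta),$$
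where
$$H(\zeta)=\frac\vartheta2A_j\big(\pi_j-b_j(\zeta)\big)^2+\frac{A_j}{N_j^2}a_j(\zeta)-\Lambda_j(\pi,\zeta).$$
If $a_j(\zeta)=1$, then $H(\zeta)\ge0$ by (3.6). Otherwise $\zeta\in[1,2]^{n-j}$ and $b_j(\zeta)\in T_{N_j}$. If $b_j(\zeta)\ne\tau_j$, then $|\pi_j-b_j(\zeta)|\ge1/(2N_j)$ by (3.10), and (3.6) again gives $H(\zeta)\ge0$. If $b_j(\zeta)=\tau_j$, the first term of $H$ equals $\Gamma_j$, so $H(\zeta)\ge0$ by (3.8), with equality at a maximizer.

Hence $F_j\ge\ell$ over $B_j$, with equality at $v_j$. As $E_0+P=F_j$ over the core of $B_j$ when $|x_1|\le\rho/2$, the lemma follows. $\square$

We must also check that the $M$ planes have well separated slopes in the single direction $e_1$.

**Lemma 3.3.** *If $\tau\ne\tilde\tau$, then $|\pi_1(\tau)-\pi_1(\tilde\tau)|\ge c/M$.*

*Proof.* Mark with a tilde the quantities attached to $\tilde\tau$, and let $D_l=A_l|\pi_l-\tilde\pi_l|$. Let $i$ be the first index with $\tau_i\ne\tilde\tau_i$. By (3.10), $|\pi_i-\tilde\pi_i|\ge1/(2N_i)$. Hence $D_i\ge A_{i+1}\ge D_l$ for all $l>i$.

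Suppose that $j<i$ and that $D_{j+1}\ge D_l$ for all $l>j$. By (3.7), for every $\zeta\in[1,2]^{n-j}$, the difference $\Lambda_j(\pi,\zeta)-\Lambda_j(\tilde\pi,\zeta)$ has the sign of $\pi_{j+1}-\tilde\pi_{j+1}$ and modulus at least $(L-2n)D_{j+1}\ge D_{j+1}$. Since $\tau_j=\tilde\tau_j$, the two maxima (3.8) are taken over the same set. With (3.9) and (3.10), this yields
$$D_{j+1}\le|\Gamma_j-\tilde\Gamma_j|=\frac{\vartheta A_j}2\big|(\pi_j-\tau_j)^2-(\tilde\pi_j-\tau_j)^2\big|\le\frac{D_j}{N_j}.$$
In particular $D_j\ge D_l$ for all $l\ge j$. By descending induction, the displayed inequality holds for every $j<i$. In view of (3.3), it reads
$$|\pi_j-\tilde\pi_j|\ge\frac{\vartheta}{24LN_j}|\pi_{j+1}-\tilde\pi_{j+1}|.$$
Therefore $|\pi_1-\tilde\pi_1|\ge c/(N_1\cdots N_i)\ge c/M$. $\square$

The last lemma is phrased so that further perturbations can be added outside the slab.

**Lemma 3.4.** *There is $c\in(0,1)$ such that, for each sufficiently small $R$, the following holds with some $h\in(0,R)$. If $E\in C^2(\mathbf R^n)$ satisfies $E\ge E_0+P$, with equality for $|x_1|\le\rho$, then $u=\operatorname{conv}E$ satisfies*
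$$\int_{[0,\rho]\times B}|\Delta_{he_1}\partial_1^2u|^p\ge c^ph^\sigma,\qquad1\le p<\infty.$$

*Proof.* Let $S_\tau\subset[R,2R]\times B$ be the simplex with vertices $v_0,\dots,v_n$. By Lemma 3.2, $u\ge\ell^{\pi(\tau)}$ everywhere, with equality on $S_\tau$. Hence $\partial_1u=R\pi_1(\tau)$ on $S_\tau$. By Lemma 3.3, these $M$ values differ pairwise by at least $c\delta$.

The vectors $v_j-v_0$, $1\le j\le n$, form a triangular matrix. Using (3.10), we find
$$|S_\tau|=\frac R{n!}\prod_{j<n}\vartheta(\pi_j-\tau_j)\ge c\delta.$$
Let $\Pi_\tau\subset B$ be the projection of $S_\tau$ along $e_1$. The projections of $v_j-v_0$, $1\le j<n$, form a matrix that differs from $L$ times the identity by a matrix with entries in $[-1,1]$. Its singular values are at least $L-n\ge1$, so $|\Pi_\tau|\ge1/(n-1)!$.

The length of the chord $\{t;\ (t,x')\in S_\tau\}$ is a nonnegative concave function of $x'\in\Pi_\tau$. Its maximum is at least $|S_\tau|/|B|\ge c\delta$. It is at least half its maximum on the image of $\Pi_\tau$ under the homothety of ratio $1/2$ centered at a maximum point.

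We can therefore choose $h=c_1\delta$, with $c_1\in(0,1)$ independent of $R$, so that the values $R\pi_1(\tau)$ differ pairwise by at least $h$, and so that each $S_\tau$ has chords of length at least $2h$ over a set of measure at least $c$.

Let $m(x')$ count the simplices with such a chord over $x'$. Then $m\le M$ and $\int_Bm\ge cM$. After decreasing $c$, we have $m(x')\ge cM=cc_1R/h$ on a subset of $B$ of measure at least $c$. Since $h/R\to0$, Lemma 2.2 applies to $u(\cdot,x')$ for every $x'$ in this subset.

It follows that the mean value of $|\Delta_{he_1}\partial_1^2u|$ over $U=[R,3R]\times B$ is at least $c$. By Jensen's inequality,
$$\int_U|\Delta_{he_1}\partial_1^2u|^p\ge c^p|U|\ge c^pR.$$
For small $R$ we have $3R\le\rho$, and $R\ge h^\sigma$ by (3.1) and (3.4). $\square$

We can now prove the main result.

**Theorem 3.1.** *Let $n,k\ge2$ be integers. There is a superlinear $E\in C^k(\mathbf R^n)$ such that*
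$$\operatorname{conv}E\notin W^{s,p}_{\rm loc}(\mathbf R^n)\quad\text{whenever } 1\le p<\infty\text{ and } s>2+\bar\sigma(n,k)/p.$$
*Moreover, $\bar\sigma(n,k)\le e^{-(n-1)^2/k}$, so that (1.1) holds.*

*Proof.* For $\nu\ge1$, let $y_\nu=2^{-\nu}$ and $\rho_\nu=2^{-\nu-2}$. The intervals $[y_\nu-\rho_\nu,y_\nu+\rho_\nu]$ are disjoint and lie in $[0,1]$. Carry out the construction with $\rho=\rho_\nu$, $\varepsilon=2^{-\nu}$ and $\sigma=\sigma_\nu=\bar\sigma(n,k)+1/\nu$. This produces $P_\nu$, $c_\nu$ and $h_\nu$. As $c_\nu$ does not depend on $R$, we may take $R$ so small that $h_\nu\le1/\nu$ and $h_\nu^{1/\nu}\le c_\nu$. Set
$$E(x)=E_0(x)+\sum_{\nu\ge1}P_\nu(x-y_\nu e_1).\tag{3.11}$$
By Lemma 3.1, $E$ is superlinear and of class $C^k$.

For each $\nu$, the function $E(x+y_\nu e_1)-y_\nu x_1-\frac12y_\nu^2$ majorizes $E_0+P_\nu$, with equality for $|x_1|\le\rho_\nu$. Convexification commutes with translations and with the addition of affine functions. So Lemma 3.4 gives, for $u=\operatorname{conv}E$,
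$$\int_{[0,1]\times B}|\Delta_{h_\nu e_1}\partial_1^2u|^p\ge c_\nu^p\,h_\nu^{\sigma_\nu}.\tag{3.12}$$
The right side is at least $h_\nu^{\bar\sigma+(p+1)/\nu}$. If $u\in W^{s,p}_{\rm loc}$ with $2<s<3$, comparison with (2.2) as $\nu\to\infty$ forces $(s-2)p\le\bar\sigma$. Since $\bar\sigma<1$, the values $s\ge3$ are excluded as well.

If $k<n$, then $\bar\sigma=0$. If $k\ge n$, apply the inequalities $1-t\le e^{-t}$ and $(1-t)/(1+t)\le e^{-2t}$, $0\le t<1$, to (3.2), and note that $(n-1)+2\sum_{d=1}^{n-2}d=(n-1)^2$. $\square$

Letting $k$ increase from one slab to the next gives an example of class $C^\infty$.

**Theorem 3.2.** *Let $n\ge2$, and let $\omega:(0,1]\to(0,\infty)$ satisfy $\omega(t)=O(t^\sigma)$ as $t\to0$ for every $\sigma<1$. There is a superlinear $E\in C^\infty(\mathbf R^n)$ such that, for every $1\le p<\infty$,*
$$\limsup_{h\to0^+}\frac1{\omega(h)}\int_{[0,1]\times B}|\Delta_{he_1}\partial_1^2(\operatorname{conv}E)|^p=\infty.$$

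*Proof.* Use (3.11) again, but construct $P_\nu$ with $k=\nu+1$ and with some $\sigma_\nu\in(\bar\sigma(n,\nu+1),1)$. Then $\|P_\nu\|_{\nu+1}\le2^{-\nu}$, so $E\in C^\infty$. Take $h_\nu\le1/\nu$ so small that $c_\nu^\nu h_\nu^{\sigma_\nu}\ge\nu\,\omega(h_\nu)$. The conclusion follows from (3.12) for $\nu\ge p$. $\square$

*Remark 3.1.* For $\omega(t)=t\log(e/t)$, the Laplacian of $u=\operatorname{conv}E$ is not of locally bounded variation. Otherwise it would lie locally in the Besov space $B^1_{1,\infty}$, and so would $\partial_1^2u$, by the lifting property [14, §2.3.8]. Marchaud's inequality would then bound the integral in Theorem 3.2, for $p=1$, by $C\omega(h)$. So the theorem of [4] does not extend to convex envelopes, even for $C^\infty$ functions of two variables. $\square$

## 4. SHARPNESS OF THE QUADRATIC ORDER

In this section, $E\in C^k(\mathbf R^n)$ is superlinear, $k>2n^2$, and $u=\operatorname{conv}E$. We shall need two classical tools.

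The first concerns semialgebraic families [6, Chapters 2 and 3]. A family of sets or functions defined by a fixed first order formula in polynomial inequalities, with finitely many real parameters, is semialgebraic. In a semialgebraic family of subsets of $\mathbf R$, the number of components is uniformly bounded. In a semialgebraic family of functions of one variable, each domain splits into a uniformly bounded number of intervals of monotonicity. Here and below, points count as intervals.

The second is the Davenport–Schinzel bound [13]. Suppose that a finite sequence formed from $m$ symbols has no two consecutive terms equal, and no alternating subsequence $a,b,a,b,\dots$ of length $l$ with $a\ne b$. Then its length is at most $C(l,\eta)m^{1+\eta}$ for every $\eta>0$.

Fix a closed ball $\kappa$ and a number $\alpha$ with $n^2<\alpha<k/2$. Given a line $x(t)=x_0+te$, $|e|=1$, meeting the interior of $\kappa$, set
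$$I=\{t;\ x(t)\in\kappa\},\qquad f(t)=u(x(t)).$$
The constants $C$ below may depend on $E$, $\kappa$ and $\alpha$, but not on the line.

**Lemma 4.1.** *There is a semialgebraic family $\mathcal F$ of functions of one variable, depending only on $n$ and $k$, with the following property. For each $0<r\le1$, there is a function $f_r$ on $I$ such that $|f-f_r|\le Cr^k$, and $I$ splits into at most $Cr^{-\alpha}$ intervals on each of which $f_r$ agrees with a member of $\mathcal F$.*

*Proof.* By superlinearity, the sets $Z_x$, $x\in\kappa$, lie in one bounded set. Cover that set by at most $Cr^{-n}$ closed cubes $Q$ of side $r$. On each of them, $E$ differs from a Taylor polynomial $E_Q$ of degree less than $k$ by at most $\epsilon=Cr^k$.

For an $n$-tuple $\mathbf Q=(Q_1,\dots,Q_n)$ of these cubes and $q\in\mathbf R$, define
$$g_{\mathbf Q}(q)=\max\Big\{qt-\sum_{i=1}^n\lambda_iE_{Q_i}(z_i);\ z_i\in Q_i,\ \lambda_i\ge0,\ \sum\lambda_i=1,\ \sum\lambda_iz_i=x(t)\Big\}.$$
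The maximum is over $t$, the $z_i$ and the $\lambda_i$, and we discard the tuples for which the constraints cannot be met. The $g_{\mathbf Q}$ are finite convex functions belonging to a fixed semialgebraic family. Let $\mathcal F$ consist of the convex conjugates of the members of that family, restricted to their domains, together with all affine functions. Put $g=\max_{\mathbf Q}g_{\mathbf Q}$ and $f_r=g^*$.

Let $t_0\in I$, $q_0=f'(t_0)$ and $\ell=\ell_{x(t_0)}$. Since $E_Q\ge\ell-\epsilon$ on $Q$, we have $g(q_0)\le q_0t_0-f(t_0)+\epsilon$. Hence $f_r(t_0)\ge f(t_0)-\epsilon$.

By (2.1), the line meets the compact set $\operatorname{conv}Z_{x(t_0)}$ in a segment with endpoints $x(t_\pm)$, where $t_-\le t_0\le t_+$. Each endpoint lies on a supporting hyperplane of this set. By Carathéodory's theorem in that hyperplane, it is a convex combination of $n$ points of $Z_{x(t_0)}$. Thus
$$g(q)\ge qt_\pm-\ell(x(t_\pm))-\epsilon\qquad\text{for all }q.$$
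A convex combination of these two inequalities gives $g(q)\ge qt_0-f(t_0)-\epsilon$. Hence $f_r(t_0)\le f(t_0)+\epsilon$.

It remains to count the pieces. Order the tuples, of which there are at most $Cr^{-n^2}$, and label each $q$ by the first tuple at which $g(q)$ is attained. The label is constant on each of finitely many maximal intervals. If $\mathbf Q$ precedes $\mathbf Q'$, the set $\{g_{\mathbf Q}\ge g_{\mathbf Q'}\}$ contains every point labeled $\mathbf Q$ and no point labeled $\mathbf Q'$. This set has a bounded number of components, so two labels alternate a bounded number of times. By the Davenport–Schinzel bound, there are at most $Cr^{-\alpha}$ points whose removal cuts $\mathbf R$ into open intervals $J$ on each of which $g$ equals some $g_{\mathbf Q}$.

For such a $J$, we have $g^*=g_{\mathbf Q}^*$ on the interval $\partial g(J)$. For a removed point $q$, the function $g^*$ is affine on the interval $\partial g(q)$. These intervals cover the interior of $I$, because $g^*$ is finite on $I$ and hence subdifferentiable in its interior. $\square$

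**Theorem 4.1.** *Let $k>2n^2$, and let $E\in C^k(\mathbf R^n)$ be superlinear. Then $\operatorname{conv}E\in W^{2+\sigma/p,p}_{\rm loc}(\mathbf R^n)$ for $1\le p<\infty$ and $0<\sigma<1-2n^2/k$. In particular, (1.2) holds.*

*Proof.* Let $0<h\le1$ and $r=h^{2/k}$, and write $w_j=f_{2^{-j}r}$ for $j\ge0$. Recall that a function $w$ with $m$ intervals of monotonicity satisfies $\operatorname{Var}w\le4m\sup|w|$, and that $\int|\Delta_hw|\le h\operatorname{Var}w$. The differences below are taken where all their arguments lie in $I$.

Since $u$ is $C^{1,1}$ on $\kappa$ and $|f-w_0|\le Ch^2$, we have $|\Delta_h^2w_0|\le Ch^2$. Second differences formed from three members of $\mathcal F$ again make up a semialgebraic family. By Lemma 4.1, $\Delta_h^2w_0$ therefore has at most $Cr^{-\alpha}$ intervals of monotonicity, and
$$\int|\Delta_h^3w_0|\le Ch^3r^{-\alpha}.$$
In the same way, $w_{j+1}-w_j$ has at most $C(2^{-j}r)^{-\alpha}$ intervals of monotonicity, and it is bounded by $C(2^{-j}r)^k$. Hence
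$$\int|\Delta_h^3(w_{j+1}-w_j)|\le4h\operatorname{Var}(w_{j+1}-w_j)\le Ch(2^{-j}r)^{k-\alpha}.$$
As $w_j\to f$ uniformly and $k>\alpha$, summation gives
$$\int|\Delta_h^3f|\le Ch^3r^{-\alpha}=Ch^{2+\sigma'},\qquad\sigma'=1-2\alpha/k\in(0,1).$$

Integrate this estimate over the lines parallel to $e$. Since $e$ and $\kappa$ are arbitrary, $\Delta_y^3u$ is $O(|y|^{2+\sigma'})$ in $L^1_{\rm loc}$. For $\chi\in C_c^\infty(\mathbf R^n)$, the discrete Leibniz rule and the local $C^{1,1}$ regularity of $u$ then yield
$$\|\Delta_y^3(\chi u)\|_{L^1}\le C_\chi|y|^{2+\sigma'}.$$
By the characterization of Besov spaces through differences [14, §2.5.12], $\chi u\in B^{2+\sigma'}_{1,\infty}$. Its second derivatives thus lie in $B^{\sigma'}_{1,\infty}$, which means that their first differences are $O(|y|^{\sigma'})$ in $L^1$. These derivatives are also bounded, so
$$\int|\Delta_y\nabla^2(\chi u)|^p\le C_{\chi,p}|y|^{\sigma'}.$$
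Choose $\alpha$ so close to $n^2$ that $\sigma'>\sigma$, and apply the converse of (2.2). $\square$

*Remark 4.1.* Fix $\sigma\in(0,1)$, $1\le p<\infty$ and $n\ge2$. By Theorems 3.1 and 4.1, the least integer $k\ge2$ for which all superlinear $C^k$ functions on $\mathbf R^n$ have envelopes in $W^{2+\sigma/p,p}_{\rm loc}$ satisfies
$$\frac{(n-1)^2}{\log(1/\sigma)}\le k\le\frac{2n^2}{1-\sigma}+1.$$
The ratio of the two bounds tends to $2$ as $n\to\infty$ and $\sigma\to1$. Applied to $E\in C^\infty$, Theorem 4.1 also shows that no power $t^\sigma$ with $\sigma<1$ can serve as $\omega$ in Theorem 3.2. $\square$

Two questions are left open. We have not determined the best constant in front of $n^2/k$, which for $n$ and $k/n^2$ large lies asymptotically between $1$ and $2$. Nor have we located the least $k$ for which some gain, however small, is guaranteed. Our results give $\sigma_p(n,k)=0$ for $k<n$ and $\sigma_p(n,k)>0$ for $k>2n^2$, and they show that any gain in between is at most $e^{-(n-1)^2/k}$.
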